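# How Many Groups Can Clustering with Fair-Center Representation Afford?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the representative $k$-median problem, the facilities are divided into $\ell$ demographic groups, and a solution opens at most $k$ facilities, including a prescribed number from each group. Zhang et al. (2024) showed that constant-size swaps guarantee a constant factor exactly when $\ell$ is a constant. We ask how many groups any polynomial-time algorithm can handle with arbitrarily small loss. We consider minor-free graphs and doubling metrics, where local search is near-optimal in the absence of groups. For inputs of length $n$, we show that the problem

(i) has a randomized polynomial-time approximation scheme violating no constraint if $\ell=O(\log n/\log\log n)$, and

(ii) has no such scheme if $\ell=\omega(\log n)$, even on a line, assuming Gap-ETH.

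The scheme runs in time $\psi(\varepsilon)\,\ell^{O(\ell)}n^{O(1)}$ for unbounded $k$, and also applies to $k$-means. Constant-size swaps cannot replace it: with two groups, their locality gap on trees is at least 4. The main technical contribution is a way to meet all quotas exactly while tracking only $O(\ell)$ approximate counters.

## 1 Introduction

Cluster centers often serve as a summary of a data set, and a summary is expected to reflect the demographic groups in the data. Clustering with fair-center representation enforces this through quotas on the centers (Kleindessner, Awasthi, and Morgenstern 2019). Its $k$-median version is due to Thejaswi, Ordozgoiti, and Gionis (2021).

**Definition 1 (REP-$k$-MED)** *An instance consists of a finite metric space $(\mathcal X,d)$, clients $C$ and facilities $F$ located in $\mathcal X$, a partition of $F$ into groups $G_1,\dots,G_\ell$, and positive integers $k,r[1],\dots,r[\ell]$ with $r[t]\le|G_t|$ and $\sum_t r[t]\le k\le|F|$. A set $S\subseteq F$ is feasible if $|S|\le k$ and $|S\cap G_t|\ge r[t]$ for all $t$. The goal is to minimize $\mathrm{cost}(S)=\sum_{j\in C}d(j,S)^q$ over feasible sets.*

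Here $q$ is a fixed positive integer: $q=1$ gives the median objective and $q=2$ the means objective. Several clients or facilities may share a point. Clients are listed individually, and $n$ denotes the encoding length of the instance.

For $q=1$, Zhang et al. (2024) proved that swaps of size $(\ell+1)^2$ give a $(4\ell+5)$-approximation, and that swaps of size less than $\ell$ give no bounded ratio. Both the guarantee and the exponent of the running time therefore grow with $\ell$.

Without groups, there is a much stronger explanation for the success of local search. It is a polynomial-time approximation scheme (PTAS) in minor-free graphs (Cohen-Addad, Klein, and Mathieu 2019) and in doubling metrics (Friggstad, Rezapour, and Salavatipour 2019). This raises two questions. Can near-optimal solutions still be found when quotas must be met exactly? If so, for how many groups?

### 1.1 Our Results

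We say that a metric has *type $h$* if it has doubling dimension at most $h$, or is the shortest-path metric of a given connected $K_h$-minor-free graph with positive edge lengths.

**Theorem 1** *There is a randomized algorithm that, given $\varepsilon\in(0,1)$ and an instance in a metric of type $h$, returns a feasible solution whose expected cost is at most $1+\varepsilon$ times the optimum. Its running time is*
$$\psi(h,q,\varepsilon)\cdot\ell^{O(\ell)}\cdot n^{O(1)},$$
*where $\psi$ is computable and the constants in the exponents are absolute.*

The running time is polynomial for $\ell=O(\log n/\log\log n)$. To our knowledge, the published literature contains no PTAS even for two groups in planar graphs, and no scheme whose exponent is independent of $\ell$ even in trees. The range of $\ell$ is optimal up to the factor $\log\log n$.

**Theorem 2** *Assume Gap-ETH. There is $\varepsilon_0>0$ such that no randomized algorithm approximates REP-$k$-MED on a line within $1+\varepsilon_0$ in time $2^{o(\ell)}n^{O(1)}$. For any function $\bar\ell(n)=\omega(\log n)$, no randomized polynomial-time algorithm does so on all instances with $\ell\le\bar\ell(n)$.*

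The swap heuristic cannot prove Theorem 1, even for two groups.

**Theorem 3** *Let $q=1$. For all integers $p\ge1$ and $m\ge2p$, there is an instance on a tree with two groups in which the $p$-swap heuristic has a local optimum costing at least $4-3p/m$ times the optimum.*

### 1.2 Our Techniques

A dynamic program that records how many facilities it has opened from each group has $n^{\Theta(\ell)}$ states. Rounding these numbers does not help, because moving one facility between groups can increase the cost without bound.

We count swaps instead of facilities. We fix a reference solution $R$ that meets the quotas, and split the difference between a candidate $S$ and $R$ into swaps. Any subset of these swaps is safe to perform, and a small random subset increases the cost only slightly.

Each swap moves a facility from one group to another, so the swaps form a directed multigraph on the groups. If every cut of this graph is nearly balanced, a small fraction of the swaps restores all quotas. There are exponentially many cuts, but a suitable hierarchy of the groups certifies all of them with $O(\ell)$ counters. These counters need only be approximate, so each takes polylogarithmically many values.

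To use this method, we replace the metric by a *tree model*. This is a tree-structured objective with constantly many states per node, which preserves the expected cost of every fixed solution without opening extra facilities. We build it from random partitions and portals. A client cut by a partition relies on a nearby *leader* whose neighborhood is never cut. The leaders are chosen so that no client is relied on too often.

### 1.3 Related Work

In general metrics, REP-$k$-MED reduces to matroid median, which has a $7.081$-approximation (Krishnaswamy, Li, and Sandeep 2018). For two groups with exact quotas, local search gives $5+\varepsilon$ (Friggstad and Zhang 2016). The ratio $1+2/e+\varepsilon$ is attainable in time exponential in $k$ (Thejaswi et al. 2022), and a recent preprint attains it in polynomial time without groups (OpenAI 2026).

For planar $k$-median without groups, Cohen-Addad, Pilipczuk, and Pilipczuk (2019) obtained time $\psi(\varepsilon)n^{O(1)}$ while opening $(1+\varepsilon)k$ facilities. Minor-free metrics also embed into graphs of polylogarithmic treewidth (Cohen-Addad et al. 2023; Le 2026). Dynamic programming on such embeddings still faces the $n^{\Theta(\ell)}$ count vectors.

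Several of our ingredients are borrowed.

- Portals and the separate treatment of badly cut clients follow Arora, Raghavan, and Rao (1998) and Cohen-Addad, Feldmann, and Saulpic (2021). The shifting argument follows Baker (1994).
- Lemma 7 rests on the decomposition of Chang et al. (2024). Bounds like Claim 1 appear in Filtser (2024) and Bourneuf and Pilipczuk (2025), and Claim 2 adapts Dvořák and Sereni (2020).
- Lemma 8 combines the filtering of Charikar et al. (2002) with multiplicative weights.
- Approximate counting on balanced decompositions, used in Lemma 6, appears in Lampis (2014). Estimating cuts by a maximum spanning tree, as in Lemma 5, is a classical idea.

## 2 The Approximation Guarantee of the Scheme

This section derives Theorem 1 from a structural lemma, which is proved in Section 3. Section 2.1 defines the swaps, and Section 2.2 bounds the cost of using them. Section 2.3 introduces the counters, and Section 2.4 gives the algorithm.

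As in Zhang et al. (2024), an extra group absorbs the slack in the quotas. Let $G_{\ell+1}$ contain a copy of every facility, add these copies to $F$, and put $r[\ell+1]=k-\sum_{t\le\ell}r[t]$. Call a set *valid* if it contains exactly $r[t]$ members of every $G_t$.

Replacing copies by originals turns a valid set into a feasible set of the same cost. Conversely, a feasible set can be extended to size $k$ and then represented by a valid set. It therefore suffices to optimize over valid sets. Write $W=\{0,1,\dots,\ell+1\}$ and $L=|W|$.

**Definition 2 (Tree model)** *A tree model consists of the following.*

- *A rooted tree $T$ with at most two children per node, in which every facility is a distinct leaf. The set of facilities in the subtree of a node $x$ is denoted by $F_x$.*
- *At most $Q$ states for each node, and a local cost in $[0,\infty]$ depending on the states of the node and its children. At a facility, the local cost depends on its state and on whether it is opened.*
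- *Numbers $u_{j,x}\ge0$ for all clients $j$ and nodes $x$.*

*Let $\Phi(S)$ be the minimum total local cost over all state assignments when $S$ is opened. Put*
$$U_j(S)=\sum_{x:\,S\cap F_x=\emptyset}u_{j,x},\qquad U(S)=\sum_jU_j(S).$$
*We require $\mathrm{cost}(S)\le\Phi(S)$ and $d(j,S)^q\le U_j(S)$ for every nonempty $S$ and every $j$.*

We use $\Phi$ as an accurate estimate of the cost, and $U$ as a crude estimate that behaves well under swaps.

**Lemma 1** *For all $h,q,\varepsilon$ there are constants $Q,K\ge1$ with the following property. For any instance in a metric of type $h$, one can sample a tree model in time $\psi(h,q,\varepsilon)n^{O(1)}$ such that every fixed nonempty $S$ satisfies*
$$\mathbb E\,\Phi(S)\le(1+\varepsilon)\,\mathrm{cost}(S),\qquad \mathbb E\,U(S)\le K\,\mathrm{cost}(S).$$

For the rest of this section, fix a tree model with $N$ nodes and a number $\delta\in(0,1]$.

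### 2.1 Constructing the Swaps

Let $R$ be a valid set minimizing $U$. It can be found by minimum-cost flow. Group $t$ sends $r[t]$ units through unit-capacity arcs to its facilities, and the flow travels up $T$ and out of the root. On the arc leaving a node $x$, the first unit costs $-\sum_ju_{j,x}$ and further units are free.

Given $S\subseteq F$, place a *closing token* on each leaf in $S\setminus R$ and an *opening token* on each leaf in $R\setminus S$. Process $T$ from the bottom up.

- A node with one token passes it to its parent.
- A node receiving two tokens of opposite kinds joins them into a swap.
- A node receiving two tokens of the same kind passes on the first. The second becomes a swap on its own.

A token leaving the root also becomes a swap on its own. Performing a swap closes or opens the facilities from which its tokens came. Each facility in the symmetric difference of $S$ and $R$ belongs to exactly one swap.

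**Lemma 2** *If $S'$ is obtained from $S$ by performing any subset of the swaps, then $U_j(S')\le U_j(S)+U_j(R)$ for every $j$.*

**Proof** It suffices to show that $S'$ meets $F_x$ whenever both $S$ and $R$ do. Choose a lowest node $y$ in the subtree of $x$ such that both sets meet $F_y$.

If $y$ is a leaf, it lies in $S\cap R$ and is never closed. Otherwise, the subtree of one child of $y$ meets only $S$, and that of the other meets only $R$. These children pass up tokens of opposite kinds, which form a swap inside $F_y$. One of its two facilities belongs to $S'$. □

### 2.2 Estimating the Increased Costs

Define a directed multigraph $H_S$ on $W$ with one arc per swap. The arc goes from the group of the closed facility to the group of the opened facility, with $0$ standing for a missing side.

At each $t\ge1$, out-degree minus in-degree equals $|S\cap G_t|-r[t]$. Thus performing a subset of the swaps gives a valid set exactly when the remaining arcs are *balanced*, meaning that in-degree equals out-degree everywhere.

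For an ordered pair $a\in W^2$, let $m_a$ be the number of corresponding arcs. Call a nonempty set $S$ *repairable* if there are integers $0\le x_a\le\delta m_a$ such that deleting $x_a$ arcs for each $a$ leaves a balanced graph. One maximum-flow computation finds such integers if they exist. To *repair* $S$, perform $x_a$ uniformly chosen swaps among the $m_a$ swaps of each pair $a$.

**Lemma 3** *Repairing a repairable set $S$ gives a valid set $S'$ with*
$$\mathbb E\,\mathrm{cost}(S')\le\mathrm{cost}(S)+\delta\,U(S)+\delta\,U(R).$$

**Proof** The facility of $S$ nearest to $j$ is closed with probability at most $\delta$. If it stays open, the cost of $j$ does not increase. Otherwise, Lemma 2 bounds that cost by $U_j(S)+U_j(R)$. Sum over $j$. □

For $Z\subseteq W$, let $\mathrm{out}_S(Z)$ and $\mathrm{in}_S(Z)$ count the arcs of $H_S$ leaving and entering $Z$. Put $\theta=\delta/(4L^2)$.

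**Lemma 4** *A nonempty set $S$ is repairable if every $Z\subseteq W$ satisfies*
$$|\mathrm{out}_S(Z)-\mathrm{in}_S(Z)|\le\theta\,\big(\mathrm{out}_S(Z)+\mathrm{in}_S(Z)\big).\tag{1}$$

**Proof** We need an integral flow with capacities $\lfloor\delta m_a\rfloor$ that has the same excess as $H_S$ at every vertex. By the max-flow min-cut theorem, it suffices that, for every $Z$, the capacity leaving $Z$ is at least $e=\mathrm{out}_S(Z)-\mathrm{in}_S(Z)$.

This is clear if $e\le0$. Otherwise $e\ge1$, and (1) gives $e\le2\theta\,\mathrm{out}_S(Z)$. The capacity leaving $Z$ is then at least
$$\delta\,\mathrm{out}_S(Z)-L^2\ \ge\ 2L^2e-L^2\ \ge\ e.\qquad\square$$

### 2.3 Hierarchically Organizing the Groups

A *merge sequence* starts with the partition of $W$ into singletons and merges two parts at a time until one remains. There are at most $L^{2L}$ merge sequences.

For each merge, of parts $P$ and $P'$, define five *counters* of $S$: the values $\mathrm{out}_S(P)$, $\mathrm{in}_S(P)$, $\mathrm{out}_S(P')$, $\mathrm{in}_S(P')$, and the number of arcs between $P$ and $P'$ in either direction. Put $\eta=\theta/(2L^2)$. We say that $S$ *resembles* $O$ if each counter of $S$ lies between $1-\eta$ and $1+\eta$ times the corresponding counter of $O$.

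**Lemma 5** *For every valid set $O$, there is a merge sequence under which every nonempty set resembling $O$ is repairable.*

**Proof** Give each edge of the complete graph on $W$ a weight equal to the number of arcs of $H_O$ between its ends. Take the merge sequence produced by Kruskal's algorithm for a maximum spanning tree.

Let $S$ resemble $O$. We verify (1) for a nonempty proper subset $Z\subset W$. Consider the first merge that creates a part meeting both $Z$ and its complement. Suppose it joins $P$ and $P'$ through an edge of weight $w$.

Just before this merge, $Z$ is a union of parts, and every edge between different parts has weight at most $w$. Hence at most $L^2w/2$ arcs of $H_O$ join different parts. Since $H_O$ is balanced, each current part $P''$ satisfies
$$|\mathrm{out}_S(P'')-\mathrm{in}_S(P'')|\le2\eta\,\mathrm{out}_O(P'').$$
Summing over the parts inside $Z$ gives
$$|\mathrm{out}_S(Z)-\mathrm{in}_S(Z)|\le\eta L^2w=\theta w/2.$$

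The parts $P$ and $P'$ lie on opposite sides of $Z$, and $H_S$ has at least $(1-\eta)w\ge w/2$ arcs between them. This proves (1), and Lemma 4 applies. □

### 2.4 Finding a Repairable Set

**Lemma 6** *Given a merge sequence, one can compute in time $(\log N/\eta)^{O(\ell)}(QNn)^{O(1)}$ a list of nonempty sets with the following property. For every nonempty $O$, some listed $S$ resembles $O$ and satisfies $\Phi(S)+\delta U(S)\le\Phi(O)+\delta U(O)$.*

**Proof** Extend the state of each node $x$ by a bit indicating whether $S$ meets $F_x$, and by the kind and group of the token that $x$ passes up, if any. These data obey local rules, which we enforce with infinite costs. We also require the bit at the root to be 1.

There are now $O(Q\ell)$ states per node. The objective and every counter are sums of nonnegative local terms, and the counters are integers in $[0,N]$. Regard the state of a node as written on the edge to its parent, giving the root a dangling edge.

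A *piece* is a connected set of nodes with at most three boundary edges. We split $T$ recursively into pieces, cutting one edge at a time, until only single nodes remain.

- If a piece has at most two boundary edges, cut an edge that leaves at most $3/4$ of its nodes on each side. Such an edge exists because degrees are at most three.
- If it has three, find the node where the paths between them meet, and cut off the branches at that node one by one. Each branch has two boundary edges.

The recursion has depth $\sigma=O(\log N)$.

For each piece and each choice of boundary states, we keep a list of partial assignments, including the opening decisions. For a single node, we enumerate them. For a larger piece, we combine the lists of its two subpieces over all states of the cut edge. We then put two assignments in the same bucket if each counter is zero in both, or lies between the same consecutive powers of $1+\eta/(2\sigma)$ in both. We keep one cheapest assignment per bucket.

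Consider a cheapest assignment for $O$. By induction, its restriction to a piece of height $i$ is represented by a listed assignment with the same boundary states, no greater cost, and counters within a factor $(1+\eta/(2\sigma))^i$. At the top, this factor is at most $1+\eta$. There are $(\sigma\log N/\eta)^{O(\ell)}$ buckets, which gives the time bound. □

**Algorithm 1: The approximation scheme**

1. Sample a tree model by Lemma 1, and set $\delta=\varepsilon/K$.
2. Compute a valid set $R$ minimizing $U$.
3. For every merge sequence, compute the list of Lemma 6.
4. Among the repairable listed sets, choose $S$ minimizing $\Phi(S)+\delta U(S)$.
5. Repair $S$ and return the result.

**Proof (of Theorem 1)** Fix an optimal valid set $O$. By Lemmas 5 and 6, step 4 finds a set with $\Phi(S)+\delta U(S)\le\Phi(O)+\delta U(O)$. Since $U(R)\le U(O)$, Lemma 3 bounds the expected cost, conditional on the model, by $\Phi(O)+2\delta U(O)$. By Lemma 1, the overall expectation is at most $(1+3\varepsilon)\,\mathrm{cost}(O)$. Rescaling $\varepsilon$ gives the stated ratio.

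The time after step 1 is $(L\log N/\delta)^{O(\ell)}(QNn)^{O(1)}$. Apply the inequality $x^\ell\le\ell^\ell e^x$ with $x=\ln N$ and with $x=1/\delta$. Since $N\le\psi(h,q,\varepsilon)n^{O(1)}$, the stated running time follows after enlarging $\psi$. □

## 3 The Construction of the Tree Model

This section proves Lemma 1. Section 3.1 handles a bounded range of distances, Section 3.2 separates different ranges, and Sections 3.3 and 3.4 assemble the model.

Scale the metric so that distinct points are at distance at least 1, and write $\mathrm B(v,\rho)$ for a closed ball. A partition *splits* a set if no single part contains it. We use two published results.

**Fact 1** (Klein, Plotkin, and Rao 1993; Abraham et al. 2019; Gupta, Krauthgamer, and Lee 2003) *There is $c=c(h)$ such that, for every metric of type $h$ and every $\Delta>0$, one can sample in polynomial time a partition into sets of diameter at most $\Delta$ that splits each ball of radius $\rho$ with probability at most $c\rho/\Delta$.*

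**Fact 2** (Buffered cop decomposition, Chang et al. 2024; see also Conroy and Filtser 2025) *Given a connected $K_h$-minor-free graph and $\Delta>0$, one can partition its vertices in polynomial time into supernodes arranged in a rooted tree, with the properties below. Here $\mathrm{dom}(A)$ is the subgraph induced by $A$ and its descendants, and a supernode counts as its own ancestor.*

(a) *For every edge, the supernode of one end is an ancestor of the supernode of the other.*

(b) *Each $A$ contains a skeleton, which is a rooted shortest-path tree in $\mathrm{dom}(A)$ with at most $h$ leaves. Every vertex of $A$ is within distance $\Delta$ of the skeleton inside $A$.*

(c) *Each $B$ has a bag of at most $h$ ancestors. The bag contains $B$, every ancestor with an edge to $\mathrm{dom}(B)$, and every ancestor $A$ whose distance from $\mathrm{dom}(B)$ inside $\mathrm{dom}(A)$ is less than $\Delta/h$.*

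By (a), every path has a *top* supernode $A$, which it meets and whose domain contains it.

### 3.1 Constructing the Portals

**Lemma 7** *Let $0<D\le\Lambda$ and $\xi\in(0,1)$. There is a constant $t_0=t_0(h,\Lambda/D,\xi)$ such that one can sample, in time $(t_0n)^{O(1)}$, a rooted tree with leaf set $\mathcal X$ whose internal nodes carry points called portals, with the following properties.*

(i) *The ancestors of each leaf carry at most $t_0$ portals in total.*

(ii) *If $d(u,v)\le\Lambda$, then with probability at least $1-\xi$ a common ancestor of $u$ and $v$ carries a portal $z$ with $d(u,z)+d(z,v)\le d(u,v)+D$.*

**Proof** In a doubling metric, apply Fact 1 with diameter $c\Lambda/\xi$. Give each part its own node, carrying a $(D/2)$-net of the part.

In a minor-free graph, apply Fact 2 with $\Delta=D/4$, and put $\gamma=\Delta/h$. Let $\mathcal N_i(B)$ consist of the ancestors $A$ of $B$ whose distance from $\mathrm{dom}(B)$ inside $\mathrm{dom}(A)$ is less than $i\gamma$.

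**Claim 1** *$|\mathcal N_i(B)|\le h^{2i}$ for all $i\ge1$.*

The case $i=1$ follows from (c). For $i>1$, take a path from $\mathrm{dom}(B)$ to $A$ witnessing $A\in\mathcal N_i(B)$. Consider its longest prefix of length less than $\gamma$. Let $B'$ be the higher of $B$ and the top supernode of this prefix. Then $B'$ lies in the bag of $B$.

If the prefix is the whole path, then $A=B'$. Otherwise, by (a) and (c), the next vertex lies in $\mathrm{dom}(B')$ or in a supernode in the bag of $B'$, and the rest of the path has length less than $(i-1)\gamma$. In either case, $A\in\mathcal N_{i-1}(B'')$ for some $B''$ in the bag of $B'$. There are at most $h^2$ choices of $B''$, so induction proves the claim.

Put $i^*=\lfloor\Lambda/\gamma\rfloor+1$, $\mathcal N(B)=\mathcal N_{i^*}(B)$, and $m=h^{2i^*}$. Draw an arc from $B$ to each other member of $\mathcal N(B)$. This digraph is acyclic and has out-degrees at most $m$. Any two out-neighbors of $B$ are joined by an arc, because the domain of the lower one contains $\mathrm{dom}(B)$.

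**Claim 2** *Consider an acyclic digraph with out-degrees at most $p$ in which any two out-neighbors of a vertex are joined by an arc. For any integer $\kappa\ge2$, one can delete a random vertex set, containing each vertex with probability at most $p/\kappa$, so that every remaining directed path has at most $\kappa^p$ vertices.*

We use induction on $p$, the case $p=0$ being trivial. Each vertex $B$ other than a sink has an out-neighbor $B^+$ to which all its other out-neighbors point. Give sinks level 0, and give $B$ one more than the level of $B^+$.

Along any arc $B\to A$, the level drops by 0 or 1. This is clear if $A=B^+$. Otherwise it follows from the same statement for the arc $A\to B^+$, by induction in reverse topological order.

Delete the levels in a uniformly random residue class modulo $\kappa$. Within each level, out-degrees are at most $p-1$, so we apply the induction hypothesis there. A remaining path visits fewer than $\kappa$ levels and has at most $\kappa^{p-1}$ vertices in each. This proves the claim.

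Apply Claim 2 with $\kappa=\lceil2m/\xi\rceil$, and put $t=\kappa^m$. For a vertex $v$ in supernode $B$, form a *chain* as follows. Start at the lowest surviving member of $\mathcal N(B)$, if there is one, and repeatedly move to the lowest surviving out-neighbor.

The chain has at most $t$ members. It contains every surviving member of $\mathcal N(B)$, since each such member remains an out-neighbor until it is reached. Two chains containing the same supernode coincide from that supernode upward.

Let $\varphi_A$ denote distance from the root of the skeleton of $A$ inside $\mathrm{dom}(A)$. Put $w=\Lambda\lceil2t/\xi\rceil$, and choose $\omega$ uniformly from $\{0,\Lambda,\dots,w-\Lambda\}$. The *word* of $v$ lists, from the top of its chain downward, the symbols
$$\big(A,\ \lfloor(\varphi_A(v)+\omega)/w\rfloor\big).$$
An infinite distance gives the symbol $(A,\infty)$. Our tree is the prefix tree of these words, with each $v$ attached as a leaf below its word.

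Consider a node whose last symbol is $(A,a)$ with $a$ finite. On each root-to-leaf path of the skeleton of $A$, take the vertices whose $\varphi_A$-value is within $\Lambda+\Delta$ of $[aw-\omega,(a+1)w-\omega]$. A maximal $\Delta$-separated subset of these vertices becomes portals of the node. Each node receives $O(hw/\Delta)$ portals, which proves (i).

For (ii), let $A$ be the top supernode of a shortest $u$–$v$ path. With probability at least $1-\xi/2$, it survives and lies on both chains. For each chain member $A'$ at or above $A$, the path lies in $\mathrm{dom}(A')$. So the two symbols for $A'$ differ with probability at most $\Lambda/w\le\xi/(2t)$.

Hence, with probability at least $1-\xi$, the two words agree through their symbol for $A$. The path passes within $\Delta$ of a skeleton vertex $y$ of $A$ with $|\varphi_A(y)-\varphi_A(u)|\le\Lambda+\Delta$. The common node carries a portal within $\Delta$ of $y$. The detour through this portal is at most $4\Delta=D$. □

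### 3.2 Selecting the Leaders

**Lemma 8** *For every $s>0$, one can sample in polynomial time a map $\lambda:C\to C$ such that $d(j,\lambda(j))\le3s$, distinct images are more than $3s$ apart, and $\mathbb E|\lambda^{-1}(j)|\le2$ for every $j$.*

**Proof** Let $m=|C|$, and give each client an initial load of zero. Run $\tau=\lceil2m\log_2m\rceil+1$ rounds.

In each round, scan the clients by nondecreasing load. On reaching an unmapped client, map to it all unmapped clients within distance $3s$, including itself. At the end of the round, increase the load of each $j$ by $|\lambda^{-1}(j)|$. Every round produces a map with the first two properties.

Let $\Psi=\sum_j2^{\mathrm{load}(j)/m}$. At the start of a round, the load of $\lambda(j)$ is at most that of $j$. Since $2^x\le1+x$ on $[0,1]$, the round increases $\Psi$ by at most
$$\frac1m\sum_j2^{\mathrm{load}(\lambda(j))/m}\le\frac{\Psi}{m}.$$
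Thus every final load is at most $m\log_2m+\tau\log_2e\le2\tau$. Output the map of a uniformly random round. □

Fix an integer $\beta\ge\max(12,\,8+10c)$, and write $s_i=\beta^i$. Let $M$ be a positive integer chosen later. For $i\ge-M-1$, sample independent maps $\lambda_i$ by Lemma 8 with $s=s_i$. Their images are the *leaders* of level $i$. Only $M\cdot n^{O(1)}$ levels will be used.

**Lemma 9** *One can sample partitions $\mathcal P_i$ of $\mathcal X$, each refining the next, such that*

(i) *the parts of $\mathcal P_i$ have diameter at most $s_i$;*

(ii) *$\mathcal P_{i+1}$ never splits $\mathrm B(a,s_i)$ for a leader $a$ of level $i$; and*

(iii) *conditional on all leader maps, $\mathcal P_{i'}$ splits any given ball $\mathrm B(v,s_i)$ with probability at most $2^{i-i'}$.*

**Proof** Start with singletons at level $-M-1$. Given $\mathcal P_i$, merge the parts meeting $\mathrm B(a,s_i)$ for each leader $a$ of level $i$. No part meets two such balls, so the resulting blocks, including untouched parts, have diameter at most $4s_i$.

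Choose a representative of each block, and apply Fact 1 with diameter $(\beta-8)s_i$. Form $\mathcal P_{i+1}$ by uniting blocks whose representatives fall in the same set. This gives (i) and (ii).

The blocks meeting $\mathrm B(v,s_i)$ have their representatives in $\mathrm B(v,5s_i)$. So, conditional on earlier choices, $\mathcal P_{i+1}$ splits $\mathrm B(v,s_i)$ with probability at most $5c/(\beta-8)\le1/2$. If $\mathcal P_{i'}$ splits $\mathrm B(v,s_i)$, then $\mathcal P_{a+1}$ splits $\mathrm B(v,s_a)$ for every $i\le a<i'$. This proves (iii), which is trivial for $i'\le i$. □

### 3.3 Assembling the Model

Let $\Gamma$ be one plus the diameter of $\mathcal X$. For nonempty $S$,
$$d(j,S)^q=\int_0^\Gamma\mathbf 1[d(j,S)>\rho]\,\mathrm d(\rho^q).$$
We replace the indicator by a test that a tree model can evaluate.

**Bands.** Choose a uniformly random residue class modulo $M$. For $\rho\in[1,\Gamma)$, define $i$ by $s_{i+2}\le\rho<s_{i+3}$. Let $b$ be the largest member of the class with $b\le i$. We say that $\rho$ belongs to *band* $b$.

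The *atoms* of this band are the parts of $\mathcal P_{b+1}$, and its *regions* are the parts of $\mathcal P_{b+M+1}$. Thus the regions of one band are the atoms of the next. The atoms of the lowest band are single points. Fix a point $p_Y$ in each atom $Y$.

For each band, put $D=s_{b+1}$ and $\Lambda=s_{b+M+2}$, and independently sample a tree by Lemma 7, with $\xi$ chosen later. Every $\rho$ in the band satisfies
$$D\le s_{i+1}\le\rho/12,\qquad\rho\le\Lambda=\beta^{M+1}D.\tag{2}$$

**Distance estimates.** Put $e(Y,S)=0$ if the atom $Y$ contains a facility of $S$. Otherwise, let $e(Y,S)$ be the minimum of
$$d(p_Y,z)+D\lceil d(z,p_{Y'})/D\rceil.$$
The minimum is over atoms $Y'$ in the same region that meet $S$, and over portals $z$ at common ancestors of $p_Y$ and $p_{Y'}$ with $d(z,p_{Y'})\le\Lambda$. An empty minimum is $\infty$. In all cases, $d(p_Y,S)\le e(Y,S)+D$.

**The test.** Consider a client $j$ and a radius $\rho\ge1$. Put $j^*=j$ if $\mathrm B(j,s_{i+3})$ lies in one region, and $j^*=\lambda_{i+1}(j)$ otherwise. Let $Y=Y(j,\rho)$ be the atom containing $\lambda_b(j^*)$. Then
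$$d(j,j^*)\le3s_{i+1},\qquad d(j^*,p_Y)\le2D.\tag{3}$$
Call $(j,\rho)$ *served* if $d(j,p_Y)+e(Y,S)+D\le\rho$. For $\rho<1$, let $Y(j,\rho)$ be the atom of the lowest band containing $j$, and call the pair served if $S$ meets it. Define
$$\Phi(S)=\sum_j\int_0^\Gamma\mathbf 1[(j,\rho)\text{ is not served}]\,\mathrm d(\rho^q),\qquad U_j(S)=\int_0^\Gamma\mathbf 1[S\text{ misses }Y(j,\rho)]\,\mathrm d(\rho^q).$$

If $S$ meets $Y(j,\rho)$, the pair is served, by (2) and (3). If the pair is served, then $d(j,S)\le\rho$. These implications give both inequalities required by Definition 2.

**The tree.** For each region, take a copy of the part of its band's portal tree spanned by the root and the leaves $p_Y$ of its atoms. Below each leaf $p_Y$, attach the tree belonging to $Y$ as a region of the preceding band. In the lowest band, attach the facilities at $Y$ instead.

Join the highest regions under a new root, and insert nodes without portals so that every node has at most two children. The facilities below the node $p_Y$ are exactly those in $Y$, so $U_j$ has the required form.

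The state of a node $x$ includes a bit indicating whether $S$ meets $F_x$. For each portal $z$ carried by $x$ or by an ancestor within the same region's tree, it also includes two values:

1. the minimum of $\lceil d(z,p_{Y'})/D\rceil$ over atoms $Y'$ of this band, at or below $x$, that meet $S$ and satisfy $d(z,p_{Y'})\le\Lambda$;
2. the first value as recorded at the node carrying $z$.

The bit and the first value are computed upward, and the second value is copied downward. Infinite local costs enforce these rules. There are at most $Q=2(\beta^{M+1}+2)^{2t_0}$ states.

The state at $p_Y$ determines $e(Y,S)$. We therefore charge to that node the contribution to $\Phi$ of all pairs with $Y(j,\rho)=Y$. Since $Y(j,\rho)$ depends on $\rho$ only through $i$, these charges are computable in polynomial time. This is a tree model.

### 3.4 Estimating the Expected Costs

**Proof (of Lemma 1)** Fix a nonempty $S$, and let $\nu(\rho)$ count the clients with $d(j,S)>\rho$. For every $a>0$,
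$$\int_0^\infty\nu(\rho/a)\,\mathrm d(\rho^q)=a^q\,\mathrm{cost}(S).\tag{4}$$
Both tests are exact for $\rho<1$, so consider $\rho\ge1$.

If $S$ misses $Y(j,\rho)$, Lemma 9(ii) gives $d(\lambda_b(j^*),S)>s_b$. The client $\lambda_b(j^*)$ is either $\lambda_b(j)$ or $\lambda_b(\lambda_{i+1}(j))$, and the two maps are independent. By Lemma 8, conditional on the residue class, the expected number of such $j$ is at most
$$(2+4)\,\nu(s_b)\le6\,\nu(\rho/\beta^{M+2}).\tag{5}$$
By (4), we may take $K=6\beta^{q(M+2)}$.

To bound $\Phi$, consider two events for the pair $(j,\rho)$:

- $E_1$: $d(j,S)>\rho-8D$.
- $E_2$: the regions split $\mathrm B(j,s_{i+3})$, and $d(\lambda_{i+1}(j),S)>s_{i+1}$.

Suppose neither occurs. Let $o$ be the facility of $S$ nearest to $j^*$, and let $Y'$ be its atom. We claim that $Y$ and $Y'$ lie in the same region, and that
$$d(j,j^*)+d(j^*,o)\le\rho-8D.\tag{6}$$

If $\mathrm B(j,s_{i+3})$ is not split, then $j^*=j$, and this ball contains both $\lambda_b(j)$ and $o$. The claim follows because $E_1$ does not occur.

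If the ball is split, then $\lambda_b(j^*)$ and $o$ lie in $\mathrm B(j^*,s_{i+1})$. This ball lies in one region by Lemma 9(ii), since $i+2\le b+M+1$. The left side of (6) is at most $4s_{i+1}$, so (6) follows from (2).

Now $d(p_Y,p_{Y'})\le d(j^*,o)+3D\le\Lambda-D$. If the portal tree succeeds for this pair, then $e(Y,S)\le d(j^*,o)+5D$. Together with (3) and (6), this shows that $(j,\rho)$ is served.

An unserved pair therefore has one of three causes, which we count separately. Note that $i-b$ is uniform on $\{0,\dots,M-1\}$.

1. *$E_1$ occurs.* Fix $\alpha\in(0,1)$ and put $m_0=\lceil\log_\beta(1/\alpha)\rceil$. We always have $8D\le2\rho/3$, and $8D\le\alpha\rho$ whenever $i-b\ge m_0$. The expected count is at most $\nu((1-\alpha)\rho)+(m_0/M)\,\nu(\rho/3)$.

2. *$E_2$ occurs.* Conditional on the leaders and the residue class, the ball is split with probability at most $2^{i-b+2-M}$. This averages to at most $4/M$. By Lemma 8, the expected count is at most $(8/M)\,\nu(s_{i+1})\le(8/M)\,\nu(\rho/\beta^2)$.

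3. *Neither occurs, $S$ misses $Y$, and the portal tree fails.* The portal tree is independent of the leaders and partitions. By (5), the expected count is at most $6\xi\,\nu(\rho/\beta^{M+2})$.

Integrating and applying (4), we obtain
$$\mathbb E\,\Phi(S)\le\left((1-\alpha)^{-q}+\frac{3^qm_0+8\beta^{2q}}{M}+6\xi\beta^{q(M+2)}\right)\mathrm{cost}(S).$$
Choose $\alpha$, then $M$, and then $\xi$ so that the factor is at most $1+\varepsilon$. These choices depend only on $h,q,\varepsilon$. □

## 4 The Lower Bounds

### 4.1 The Number of Groups

We use the randomized Gap Exponential Time Hypothesis (Dinur 2016; Manurangsi and Raghavendra 2017). It concerns 3-CNF formulas with $v$ variables and $O(v)$ clauses. It asserts that, for some constants $\gamma,\zeta>0$, no algorithm running in time $2^{\gamma v}$ distinguishes satisfiable formulas from those in which every assignment violates a $\zeta$ fraction of the clauses.

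**Proof (of Theorem 2)** By linear-size reductions (Papadimitriou and Yannakakis 1991), we may assume that clauses have two or three literals and that each variable occurs a bounded number of times. Replace the occurrences of each repeated variable by separate copies joined in a cycle of implications. Each literal now occurs at most twice. A constant gap $\zeta'$ remains, because copies that disagree violate an implication and can be made to agree by affecting $O(1)$ clauses. Let $m=O(v)$ be the number of clauses.

Number the literals, and place a facility for literal $a$ at the point $10a$. For each of its occurrences, place a client and a facility at a distinct point of $\{10a-1,10a+1\}$. Form the following groups:

- for each variable, its two literal facilities, with quota 1;
- for each clause, its occurrence facilities, with quota one less than their number.

Let $k$ be the sum of the quotas. A feasible solution chooses a truth assignment, by opening the true literals, and closes exactly one occurrence in each clause.

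The client at a closed occurrence pays 1 if its literal is true, and at least 2 otherwise. All other clients pay nothing. The optimum is therefore $m$ in the satisfiable case and at least $(1+\zeta')m$ in the other case. Since $\ell=O(v)$, the first statement follows with $\varepsilon_0=\zeta'/4$. For a guarantee in expectation, apply Markov's inequality to the excess over the optimum.

For the second statement, add a distant facility forming its own group with quota 1. Place enough clients there to bring the input length to about $2^{\gamma'v}$, for an arbitrarily small constant $\gamma'>0$. For large $v$, we have $\ell\le\bar\ell(n)$. A polynomial-time algorithm would contradict Gap-ETH once $\gamma'$ is small enough. □

### 4.2 The Locality Gap on Trees

The following instance is a tree version of the kind of example used by Friggstad and Zhang (2016).

**Proof (of Theorem 3)** Take two stars with $m$ leaves each. The first has center $s$ and edges of length 2. The second has center $o$ and edges of length 1. Join the centers by an edge of length 10.

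Every leaf holds a client and a facility of $G_2$. Let $G_1=\{s,o\}$, and place $2m-3p$ further clients at $o$. Set $r[1]=1$, $r[2]=m$, and $k=m+1$.

Opening $o$ and the leaves of the first star costs $m$. Let $S$ consist of $s$ and the leaves of the second star, so that $\mathrm{cost}(S)=4m-3p$. A swap of size at most $p$ moves $x\le p<m$ leaf facilities to the first star.

- If $s$ stays open, the new cost is $2(m-x)+2x+(2m-3p)=4m-3p$.
- If $o$ replaces $s$ and $x\ge1$, the new cost is $4(m-x)+x\ge4m-3p$.
- If $o$ replaces $s$ and $x=0$, the new cost is $12m$.

Thus $S$ is locally optimal. □

## 5 Conclusions

In minor-free and doubling metrics, exact representation of $O(\log n/\log\log n)$ groups is compatible with a PTAS, whereas $\omega(\log n)$ groups rule one out under Gap-ETH. The restriction to constantly many groups in the analysis of swap heuristics is therefore not inherent to the problem in these metrics.

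The scheme is randomized, and its dependence on $\varepsilon$ is far too large for practical use. It remains open whether $\ell^{O(\ell)}$ can be replaced by $2^{O(\ell)}$ for each fixed $\varepsilon$, which would place the threshold exactly at $\Theta(\log n)$.
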